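\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}[section]
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\def\iu{{\rm i}}
\def\eps{\varepsilon}

\title{Passivity enforcement by perturbations of low rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how small the rank of a perturbation can be if it is to make a stable linear system passive, in the immittance or the scattering representation. Let $\eps$ be the $H^\infty$ distance of the system to passivity, with $\eps\le1$ in the scattering case. Suppose that at each single frequency at most $\kappa$ of the passivity margins are $\le\eps$. We prove that a perturbation of the system matrix of rank $O(\kappa)$ gives a strictly passive system. So does a correction of the transfer function of rank $O(\kappa)$ and norm $O(\eps)$ that at most triples the order. The constants are absolute: they do not depend on the order, the number of ports, the poles or the number of violation bands. If the order is left free, the error can be brought within a factor $1+\eta$ of the optimum, at a cost in rank that is polynomial in $1/\eta$. The main tool is a low-rank approximation theorem for bounded analytic matrix functions. For systems close to a minimal passive system that is strictly passive at infinite frequency, we determine the least rank exactly. Here we use a Kalman--Yakubovich--Popov lemma for Hamiltonian matrices with imaginary eigenvalues.
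\end{abstract}

\begin{keywords}
passive control system, passivity enforcement, low-rank perturbation, Hamiltonian matrix, Kalman--Yakubovich--Popov lemma, bounded analytic functions
\end{keywords}

\begin{AMS}93B60, 93C05, 93B36, 15A18, 30H05\end{AMS}

\section{Introduction}
\subsection{Preliminaries}
We consider real systems $\dot x=Ax+Bu$, $y=Cx+Du$ with $n$ states, $m$ inputs and $p$ outputs. The system matrix and the transfer function are
\[
X=\begin{pmatrix}A&B\\C&D\end{pmatrix},\qquad H(s)=C(sI-A)^{-1}B+D .
\]
The system is \emph{stable} if all eigenvalues of $A$ have negative real part. We write $\Re Z=\frac12(Z+Z^*)$ for a square matrix $Z$, and treat the two usual notions of passivity together:
\[
\begin{array}{llll}
\text{immittance } (p=m): & w=2u^\top y, & \Phi=H+H^*, & N=\Re H,\\[1mm]
\text{scattering}: & w=|u|^2-|y|^2, & \Phi=I-H^*H,\ & N=I-(H^*H)^{1/2}.
\end{array}
\]
Here $w$ is the supply rate, and $H$ is evaluated at $\iu\omega$ with $\omega\in\R\cup\{\infty\}$. A stable system is \emph{passive} if $\Phi(\omega)\succeq0$ for all these $\omega$, and \emph{strictly passive} if $\Phi(\omega)\succ0$.

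We call the eigenvalues of $N(\omega)$ the \emph{passivity margins} at $\omega$. For a non-passive system we put
\begin{equation}\label{def}
\eps=-\min_\omega\lambda_{\min}(N(\omega)),\qquad
\kappa(\gamma)=\max_\omega\#\{\text{margins at $\omega$ that are }\le\gamma\}.
\end{equation}
The number $\eps$ is the $H^\infty$ distance of $H$ to the passive systems. It is attained by $H+\eps I$ and by $H/(1+\eps)$, respectively. The number $\kappa(\gamma)$ counts only margins that are small \emph{at the same frequency}. It can equal $1$ for a system with arbitrarily many violation bands.

The rank of a rational matrix function is its maximal pointwise rank. The norm $\|\cdot\|$ is the spectral norm. We write $a\lesssim b$ if $a\le cb$ with an absolute constant $c$.

\subsection{Objective}
Let a stable non-passive system be given. We study two problems.
\begin{enumerate}
\item {\it (Least rank).} Find the least rank of a real $\Delta X$ for which $X+\Delta X$ is strictly passive.
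\item {\it (Low rank and small error).} Find a strictly passive $G$ for which $G-H$ has low rank and $\|G-H\|_\infty$ is close to $\eps$.
\end{enumerate}

These problems are prompted by Fazzi, Guglielmi \& Lubich \cite{FGL}, who enforce passivity by optimizing an eigenvalue of a Hamiltonian matrix. For large systems they restrict the search to perturbations of low rank (at most $8$ in their main example). They justify this by the form of the gradient of one simple eigenvalue. That argument does not cover an optimum at which many frequencies are active, and such an optimum can have full rank; see Section~\ref{sec:ex}. It is therefore not clear whether a passivating perturbation of low rank exists at all.

Other approaches do not answer this question. The Hamiltonian methods of Grivet-Talocia \cite{GT} and Br\"ull \& Schr\"oder \cite{BS}, the port-Hamiltonian method of Gillis \& Sharma \cite{GS} and the rational approximation method of Knockaert \cite{Kn} are concerned with the size of the perturbation. The shift used by Mehrmann \& Van Dooren \cite{MVD} has full rank. In \cite{KLAP}, low rank refers to a factor of the Kalman--Yakubovich--Popov (KYP) matrix and not to the perturbation. We know of no earlier general bound on the rank that is independent of the number of violation bands.

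\subsection{Recap: the KYP matrix and the Hamiltonian matrix}
Write $w(u,Cx+Du)=x^\top Qx+2u^\top Sx+u^\top Ru$, so that $R=\Phi(\infty)$. For a real symmetric $P$, the KYP matrix
\[
W(P)=\begin{pmatrix}Q-A^\top P-PA&S^\top-PB\\S-B^\top P&R\end{pmatrix}
\]
represents the form $w-2x^\top P\dot x$. Its Hermitian form restricted to the vectors $((\iu\omega I-A)^{-1}Bu,\,u)$ is $u^*\Phi(\omega)u$. If $P\succ0$ and $W(P)\succ0$, then the system is stable and strictly passive.

If $R\succ0$, we put $F=A-BR^{-1}S$ and
\[
M=\begin{pmatrix}F&BR^{-1}B^\top\\Q-S^\top R^{-1}S&-F^\top\end{pmatrix},\qquad
J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.
\]
Up to a similarity with $\operatorname{diag}(I,-I)$, $M$ is the Hamiltonian matrix used in \cite{FGL}. The Schur complement of $R$ in $W(P)$ is
\begin{equation}\label{ric}
\operatorname{Ric}(P)=\begin{pmatrix}I\\P\end{pmatrix}^{\!\top}JM\begin{pmatrix}I\\P\end{pmatrix}.
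\end{equation}

If $\widetilde X=X+\Delta X$ has the transfer function $\widetilde H$, then
\begin{equation}\label{diff}
\widetilde H(s)-H(s)=\bigl(\widetilde C(sI-\widetilde A)^{-1},\ I\bigr)\,\Delta X\begin{pmatrix}(sI-A)^{-1}B\\I\end{pmatrix}.
\end{equation}
If $G$ is strictly passive, then $\Phi(\omega)$ is positive definite on the kernel of $G(\iu\omega)-H(\iu\omega)$. In Problems 1 and 2 we therefore have the lower bounds
\begin{equation}\label{lower}
\rk\Delta X\ge\kappa(0),\qquad \rk(G-H)\ge\kappa(0).
\end{equation}

\subsection{Outline of the results and of the approach}
Our main result is Theorem~\ref{thm:main}. It applies to every stable non-passive system, and it shows that the frequency-wise count \eqref{def} also bounds the rank from above. In the immittance case, and for $\eps\le1$ in the scattering case, it gives the following.
\begin{itemize}
\item There is a strictly passive $X+\Delta X$ with $\rk\Delta X\lesssim\kappa(\eps)$.
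\item There is a strictly passive $G$ of order at most $3n$ with $\rk(G-H)\lesssim\kappa(\eps)$ and $\|G-H\|_\infty\lesssim\eps$.
\item For $0<\eta\le1$ there is a strictly passive $G$, of unrestricted order, with $\|G-H\|_\infty\le(1+\eta)\eps$ and $\rk(G-H)\lesssim\eta^{-32}\kappa(\eta\eps)$.
\end{itemize}
In the last bound the factor $\eta^{-32}$ cannot be replaced by $o(1/\eta)$, and $\kappa(0)$ alone does not bound the rank. For systems sufficiently near a minimal passive system with $R\succ0$, however, the least rank in Problem~1 equals $\kappa(0)$. It is then attained by a small perturbation of $A$ alone (Theorem~\ref{thm:local}).

The difficulty is causality. At each frequency a correction of rank $\kappa$ is obviously enough. But the directions to be corrected vary with the frequency, and the correction has to be analytic in a half-plane. We first construct an analytic correction of full rank whose Frobenius norm is uniformly bounded. We then compress it by a Gaussian sketch. A fixed sketch would require a union bound over the frequencies, which would bring back a dependence on the system. We avoid this by resampling the sketch locally where it fails, and we show that the resampling can be done so sparsely that analyticity is restored with a small error.

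These are existence results, and their constants are far from practical values. We do not claim that $\Delta X$ is nearly optimal in the Frobenius norm. In the first item above we do not bound its size.

\subsection{Contents}
In Section~\ref{sec:weak} we solve Problem~1 for weakly non-passive systems. The later proofs are independent of that section. In Section~\ref{sec:sketch} we prove the low-rank approximation theorem in $H^\infty$, and in Section~\ref{sec:cut} we use it to construct analytic cut-off functions of low rank. Section~\ref{sec:main} contains the main theorem, and Section~\ref{sec:ex} gives two examples.

\section{The least rank for weakly non-passive systems}\label{sec:weak}
In this section the system is stable with $R\succ0$, and $\kappa=\kappa(0)$. We denote by $\nu_+$ the number of positive eigenvalues. A subspace of $\R^{2n}$ is \emph{Lagrangian} if it has dimension $n$ and the form $v^\top Jv'$ vanishes on it. The graphs of symmetric matrices are open and dense among the Lagrangian subspaces.

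\subsection{Pairing imaginary eigenvalues}
Consider the Hermitian matrix
\[
\begin{pmatrix}Q&(\iu\omega I-A)^*&S^\top\\ \iu\omega I-A&0&-B\\S&-B^\top&R\end{pmatrix}.
\]
Its middle block row imposes $(\iu\omega I-A)x=Bu$, so it has $n+\nu_+(\Phi(\omega))$ positive eigenvalues. The Schur complement of $R$ is $J(M-\iu\omega I)$. Hence
\begin{equation}\label{inertia}
\nu_+\bigl(J(M-\iu\omega I)\bigr)\ge n-\kappa\qquad\text{for all }\omega\in\R .
\end{equation}

Imaginary eigenvalues of opposite sign characteristic are brought together by Alam et al.\ \cite{ABKMM} in order to move them off the axis. In the next lemma we pair such eigenvalues according to their order along the axis.

\begin{lemma}\label{lem:pair}
Let $M$ be a real Hamiltonian matrix with simple eigenvalues that satisfies \eqref{inertia}. Then there are $n$-dimensional subspaces $\cN_\zeta\subset\C^{2n}$, $|\zeta|\le1$, with a basis that is affine in $\zeta$, such that the following holds.
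\begin{enumerate}
\item The Hermitian matrix $\iu J$ is positive semidefinite on $\cN_\zeta$.
\item $\cN_0$ is $M$-invariant, with spectrum in the closed left half-plane.
\item For $|\zeta|=1$, $\cN_\zeta$ is the complexification of a Lagrangian subspace on which the form $JM$ has at most $\kappa$ negative eigenvalues.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M$ have $\ell$ pairs of imaginary eigenvalues. Their real spectral subspace is orthogonal to that of the other eigenvalues with respect to both $J$ and $JM$. By the usual normal form we identify it with $\C^\ell$, in such a way that $J$ becomes $\Im(z^*z')$ and $JM$ becomes $\sum_j\lambda_j|z_j|^2$ with real $\lambda_j\ne0$.

On the complementary spectral subspace, $J(M-\iu\omega I)$ is nonsingular for all $\omega$. Letting $\omega\to\infty$ shows that it has $n-\ell$ positive eigenvalues there. The $j$th coordinate plane contributes the eigenvalues $\lambda_j\pm\omega$. So \eqref{inertia} says that
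\[
\#\{j:\lambda_j\le-\omega\}\le\kappa+\#\{j:\lambda_j>\omega\}\qquad\text{for }\omega\ge0 .
\]
Let $a_1\ge a_2\ge\dots$ be the positive $\lambda_j$, and let $b_1\ge b_2\ge\dots$ be the moduli of the negative ones. Taking $\omega=b_{i+\kappa}$ shows that $a_i>b_{i+\kappa}$ whenever $b_{i+\kappa}$ exists.

For each such pair, replace the two unit vectors $e,e'$ by $(e+e')/\sqrt2$ and $\iu(e-e')/\sqrt2$. This gives an orthonormal basis $v_1,\dots,v_\ell$ of $\C^\ell$. On its real span $\mathcal L$ the form $J$ vanishes and the form $JM$ is diagonal. The paired vectors give the positive entries $(a_i-b_{i+\kappa})/2$, so at most $\kappa$ entries are negative. The same holds for $e^{\iu\varphi}\mathcal L$ with any real $\varphi$.

Now complexify, and split $v_j=v_j^++v_j^-$ along the two eigenspaces of the complex structure of $\C^\ell$. These eigenspaces are $M$-invariant and $\iu J$-orthogonal. We label them so that $\iu J$ has the Gram matrix $\pm\frac12I$ on the $v_j^\pm$. Let $\mathcal E_s$ be the spectral subspace of $M$ for the open left half-plane, on which both forms vanish, and put
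\[
\cN_\zeta=\mathcal E_s+\operatorname{span}\{v_j^++\zeta v_j^-:\ j=1,\dots,\ell\}.
\]
The Gram matrix of $\iu J$ on $\cN_\zeta$ is $0\oplus\frac12(1-|\zeta|^2)I$. For $\zeta=e^{-2\iu\varphi}$, the span is the complexification of $e^{\iu\varphi}\mathcal L$. This gives all three statements.
\end{proof}

For $\kappa=0$ the following result is the strict KYP lemma.

\begin{theorem}\label{thm:kyp}
For a stable system with $R\succ0$, the minimum over all real symmetric $P$ of the number of nonpositive eigenvalues of $W(P)$ equals $\kappa(0)$.
\end{theorem}

\begin{proof}
The minimum is at least $\kappa$, since $\Phi(\omega)$ is a restriction of $W(P)$.

For the converse, note that \eqref{inertia} persists under small Hamiltonian perturbations, because $\nu_+=n$ for large $|\omega|$. So there are Hamiltonian matrices $M'$ arbitrarily near $M$, with simple eigenvalues, that satisfy \eqref{inertia} and $JM'\prec JM$. Lemma~\ref{lem:pair} for $M'$ gives a Lagrangian subspace on which $JM$ has at least $n-\kappa$ positive eigenvalues. This property is open, so it holds on the graph of some symmetric $P$. Now use \eqref{ric}.
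\end{proof}

Related results are the indefinite factorizations of least size of Ran \& Rodman \cite{RR94} and the theorem of Li \& Sze \cite{LS} on common isotropic subspaces.

\subsection{Positive definite solutions}
For passivation we need $P\succ0$ in addition.

\begin{theorem}\label{thm:local}
Let $X_0$ be a minimal stable passive system with $R\succ0$, and let $\rho>0$. Every $X$ sufficiently near $X_0$ is made strictly passive by a real perturbation of $A$ alone that has rank $\kappa(0)$ and norm at most $\rho$. Here $\kappa(0)$ refers to $X$. No perturbation of $X$ of smaller rank gives a strictly passive system.
\end{theorem}

\begin{proof}
The last statement is \eqref{lower}. Let $M_0$ be the Hamiltonian matrix of $X_0$. Its Riccati equation $\operatorname{Ric}(P)=0$ has a solution $P_0\succ0$ for which $F_0=F+BR^{-1}B^\top P_0$ has its spectrum in the closed left half-plane \cite{LR,Wi}.

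(a) Let $\cN$ be an $n$-dimensional $M_0$-invariant subspace with spectrum in the closed left half-plane, on which $\iu J$ is positive semidefinite. We claim that $\cN$ is the graph of $P_0$. (For general uniqueness results of this kind see \cite{RR84}.)

After a symplectic shear, the graph of $P_0$ is $\{(x,0)\}$ and $M_0$ is block upper triangular, with diagonal blocks $F_0$, $-F_0^\top$ and upper right block $BR^{-1}B^\top$. If the claim fails, then the second components of $\cN$ form a nonzero invariant subspace of $-F_0^\top$. Its spectrum lies in both closed half-planes. So $\cN$ contains a vector $(x,v)$ with $v\ne0$ and $-F_0^\top v=\iu\omega v$, $\omega\in\R$. It then also contains
\[
(M_0-\iu\omega I)(x,v)=\bigl((F_0-\iu\omega I)x+BR^{-1}B^\top v,\ 0\bigr).
\]
This vector is neutral for $\iu J$, and hence $\iu J$-orthogonal to $(x,v)$ by the Cauchy--Schwarz inequality. It follows that $B^\top v=0$, which contradicts controllability.

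(b) Let $X_j\to X_0$. Choose $M_j'\to M_0$ for $X_j$ as in the proof of Theorem~\ref{thm:kyp}, and apply Lemma~\ref{lem:pair}. The subspace $\cN_\zeta$ is the graph of a contraction $K_j(\zeta)$ from the positive to the negative eigenspace of $\iu J$. This contraction is analytic in $\zeta$ and unitary for $|\zeta|=1$. By (a) and compactness, $K_j(0)$ converges to the unitary matrix that represents the graph of $P_0$. By Parseval's identity,
\[
\frac1{2\pi}\int_0^{2\pi}\|K_j(e^{\iu\varphi})-K_j(0)\|_F^2\,d\varphi=n-\|K_j(0)\|_F^2\to0 .
\]
So for suitable $|\zeta_j|=1$ the Lagrangian subspaces $\cN_{\zeta_j}$ converge to the graph of $P_0$. For large $j$ they are graphs of symmetric matrices $P_j\to P_0$, and $P_j\succ0$.

The matrix $\operatorname{Ric}(P_j)$ of $X_j$ tends to zero and has at most $\kappa(0)$ nonpositive eigenvalues. Hence there are $E_j\succeq0$ of rank at most $\kappa(0)$ with $E_j\to0$ and $\operatorname{Ric}(P_j)+E_j\succ0$. The perturbation $\Delta A=-\frac12P_j^{-1}E_j$ adds $E_j$ to the upper left block of $W(P_j)$, which thus becomes positive definite.
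\end{proof}

\section{Low-rank approximation in $H^\infty$}\label{sec:sketch}
In this section and the next, $H^\infty$ refers to the unit disc and matrices may be complex. We use standard facts on Hardy spaces and Carleson measures from \cite{Ga}. Note that ${}^\top$ is the transpose without conjugation.

\begin{theorem}\label{thm:sketch}
Let $T\in H^\infty(\C^{d\times m})$ satisfy $\|T(z)\|\le1$ and $\|T(z)\|_F^2\le k$ on the disc, where $k\ge1$. For $0<\alpha\le1$ there is $f\in H^\infty(\C^{d\times r})$ with
\[
r\lesssim k\alpha^{-8}\qquad\text{and}\qquad\|ff^\top-TT^\top\|_\infty\le\alpha .
\]
\end{theorem}

For constant $T$, this is approximate matrix multiplication by a Gaussian sketch \cite{CNW}. The point of the theorem is that $r$ does not depend on the degree of $T$. The idea of resampling locally is familiar from Moser \& Tardos \cite{MT}, and the correction of a smooth function to an analytic one follows the proof of the corona theorem \cite[Chapter~VIII]{Ga}.

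It suffices to prove the error bound $\lesssim\alpha$ for all $\alpha$ below a small absolute constant. We put
\[
q=\lceil5\alpha^{-2}\rceil,\qquad r=\lceil c_1k\alpha^{-8}\rceil
\]
with a large absolute constant $c_1$. Throughout, $\Omega\in\R^{m\times r}$ is a matrix with independent $N(0,1/r)$ entries.

\subsection{One resampling step at one point}
Let $U$ be a real matrix with $m$ columns, $\|U\|\le1$ and $\|U\|_F^2\le k$. We measure the quality of a sketch $K\in\R^{m\times r}$ by
\[
\beta(K)=\|U(KK^\top-I)U^\top\|+\frac1k\,|\tr U(KK^\top-I)U^\top|,\qquad
\phi(K)=\max\Bigl(1,\frac{\beta(K)}\alpha\Bigr)^q .
\]
We note that $\|UK\|^2\le1+\beta(K)$ and $\|UK\|_F^2\le k(1+\beta(K))$.

\begin{lemma}\label{lem:step}
We have $\E\,\phi(\Omega)\le2$ and $\E\,\beta(\Omega)\le1$. For fixed $K$ and $K'=K\cos\theta+\Omega\sin\theta$,
\[
\E\,\phi(K')\le1.02\,\phi(K)\quad\text{for all }\theta,\qquad
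\E\,\phi(K')\le0.01\,\phi(K)+1.03\quad\text{for }\theta=\alpha .
\]
\end{lemma}

\begin{proof}
Let $\rho=\sqrt{(k+q)/r}\le1$, and write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. By the bound for Gaussian sample covariances \cite[Theorem~4 and Corollary~2]{KL},
\[
\|U(\Omega\Omega^\top-I)U^\top\|\lesssim\sqrt{(k+t)/r}+(k+t)/r
\]
with probability at least $1-e^{-t}$, for $t\ge1$. Together with Bernstein's inequality for the trace, this gives $\|\beta(\Omega)\|_q\lesssim\rho$.

For the cross term $V=UK\Omega^\top U^\top$, Chevet's inequality and Gaussian concentration \cite{Ve} give
\[
\bigl\|\,\|V\|\,\bigr\|_q\lesssim r^{-1/2}\bigl(\|UK\|\,\|U\|_F+\|UK\|_F\|U\|+\sqrt q\,\|UK\|\,\|U\|\bigr)\lesssim\rho\sqrt{1+\beta(K)} .
\]
Moreover, $\tr V$ is a centered Gaussian variable of variance at most $k(1+\beta(K))/r$.

Put $b=\max(\alpha,\beta(K))$. Expanding $K'K'^\top-I$, we obtain
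\[
\beta(K')\le\beta(K)\cos^2\theta+\xi,\qquad \xi=\beta(\Omega)+2\|V\|+2|\tr V|/k,
\]
with $\|\xi\|_q\lesssim\rho\,b/\alpha$. For large $c_1$ we therefore have $\|\xi\|_q\le b/(100q)$, and also $\|\beta(\Omega)\|_q\le\alpha$. The latter gives the first two claims. The former gives $\E\,\phi(K')\le e^{1/100}\phi(K)$.

For $\theta=\alpha$ put $b'=\max(\alpha,\beta(K)\cos^2\alpha)$. Then $b'\ge b/2$, and $\cos^{2q}\alpha\le e^{-5}$. Hence
\[
\E\,\phi(K')\le e^{1/50}(b'/\alpha)^q\le1.03\max\bigl(1,e^{-5}\phi(K)\bigr),
\]
which gives the last claim.
\end{proof}

\subsection{Resampling on dyadic intervals}
We substitute $e^{2\pi\iu z}$ for the variable. Then $T$ is a bounded analytic function of $z=x+\iu y$, $y>0$, of period $1$, and intervals are taken modulo $1$. We write $\cP_z$ for the Poisson integral at $z$. For a dyadic interval $I$, let $3I$ be the concentric interval of triple length, let $z_I$ be the point at height $|I|$ above its center, and let $Q_I=3I\times(0,|I|]$. Intervals of length $2^{-j}$ are said to have level $j$. Fix smooth functions $\theta_I$ on the closed half-plane with
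\[
0\le\theta_I\le\alpha,\qquad\theta_I=\alpha\text{ on }I,\qquad\theta_I=0\text{ outside }\overline{Q_I},\qquad|\nabla\theta_I|\lesssim\alpha/|I| .
\]

We construct a sequence of smooth real $m\times r$ matrix functions $K(z)$. For a boundary point $x$, let $U(x)$ be the real matrix obtained by stacking the entrywise real and imaginary parts of $T(x)$. It satisfies the assumptions on $U$ above. We write $\phi(x)$ for the value of $\phi$ at $K(x)$ formed with $U(x)$. Since $T=(I,\iu I)\,U$, we have on the boundary
\begin{equation}\label{good}
\|TK\|^2\le4\phi,\qquad\|TKK^\top T^\top-TT^\top\|\le2\alpha\phi .
\end{equation}
Lemma~\ref{lem:step} also gives $\E\|T(x)\Omega\|^2\le4$.

We start from a constant $K$ with $\int_0^1\phi\le2$, and we treat the levels $j=2,3,\dots$ in turn. As long as $\phi$ has an average larger than $10$ on some interval of level $j$, we pick an interval $I$ of that level with the largest average $\mu$ and make the \emph{step}
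\begin{equation}\label{step}
K\ \leftarrow\ K\cos\theta_I+\Omega\sin\theta_I .
\end{equation}
The matrix $\Omega$ is chosen as follows. Let $\phi'$ be the new function $\phi$. By the choice of $I$ we have $\int_{3I}\phi\le3\mu|I|$, and Lemma~\ref{lem:step} gives
\[
\E\Bigl(\int_{3I}\phi'+\frac{\mu|I|}{20}\,\cP_{z_I}\|T\Omega\|^2\Bigr)\le\int_{3I}\phi+(0.04-0.99+0.103+0.2)\,\mu|I| .
\]
So we can fix an outcome $\Omega$ with
\begin{equation}\label{gain}
\int_{3I}\phi'\le\int_{3I}\phi-\tfrac12\mu|I|,\qquad\cP_{z_I}\|T\Omega\|^2\le60 .
\end{equation}

\begin{lemma}\label{lem:pack}
Let $I_0$ be an interval of level $j\ge2$.
\begin{enumerate}
\item At all times from the start of level $j$ on, $\int_{I_0}\phi\lesssim|I_0|$.
\item The steps with $|I|\le|I_0|$ for which $3I$ meets $I_0$ satisfy $\sum|I|\lesssim|I_0|$, counted with repetitions.
\end{enumerate}
In particular, every level is completed after finitely many steps.
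\end{lemma}

\begin{proof}
We use induction on $j$. Let $\chi(x)=\exp\bigl(-\operatorname{dist}(x,I_0)/(40|I_0|)\bigr)$. At the start of level $j$, all averages of that level are at most $20$, and so $\int\chi\phi\lesssim|I_0|$.

Consider a step with $|I|\le|I_0|$, and let $\chi_I=\max_{3I}\chi$. On $3I$ we have $\chi\ge\frac{11}{12}\chi_I$. By \eqref{gain}, the step changes $\int\chi\phi$ by at most
\[
\tfrac1{12}\chi_I\cdot3\mu|I|-\tfrac12\chi_I\,\mu|I|\le-\tfrac52\,\chi_I|I| .
\]
Both statements follow, since $\chi=1$ on $I_0$ and $\phi\ge0$.
\end{proof}

We now introduce the density
\[
h(z)=\sum_{\text{steps}}(|I|\,y)^{-1/2}\,\mathbf 1_{Q_I}(z).
\]
By Lemma~\ref{lem:pack}, a point lies in $3I$ for only a bounded number of steps of each level. Summing geometric series, and using part 2 of the lemma for the steps with $|I|\le|I_0|$, we find
\begin{equation}\label{carleson}
h(z)\lesssim1/y,\qquad\iint_{I_0\times(0,|I_0|)}h\,dx\,dy\lesssim|I_0| .
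\end{equation}
So $h\,dx\,dy$ is a Carleson measure of bounded norm, supported in $y\le\frac14$.

\subsection{Restoring analyticity}
Let the $\nu$th step use $I_\nu$, $\theta_\nu$ and $\Omega_\nu$. Let $K_\nu$ and $\phi_\nu$ be its result, and put $g_\nu=TK_\nu$.

\begin{lemma}\label{lem:dbar}
For all $\nu$ we have $\|\bar\partial g_\nu\|\lesssim\alpha h$.
\end{lemma}

\begin{proof}
Since $T$ is analytic, $\bar\partial g_0=0$ and
\begin{equation}\label{dbar}
\bar\partial g_\nu=\cos\theta_\nu\;\bar\partial g_{\nu-1}+\bar\partial\theta_\nu\,\bigl(T\Omega_\nu\cos\theta_\nu-g_{\nu-1}\sin\theta_\nu\bigr).
\end{equation}
For $z\in Q_I$, the Poisson kernel at $z$ is $\lesssim|I|/y$ times that at $z_I$. By subharmonicity and \eqref{gain}, $\|T(z)\Omega_\nu\|\lesssim(|I_\nu|/y)^{1/2}$ on $Q_{I_\nu}$. We show by induction that
\begin{equation}\label{induct}
\|g_{\nu-1}(z)\|\le c_2\,(|I_\nu|/y)^{1/2}\qquad\text{on }Q_{I_\nu},
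\end{equation}
where $c_2$ is an absolute constant and $\alpha\le1/c_2$.

Suppose that \eqref{induct} holds for the steps $1,\dots,\nu$. Since $\alpha c_2\le1$, \eqref{dbar} gives $\|\bar\partial g_\nu\|\lesssim\alpha h$, with a constant that does not involve $c_2$. The Cauchy--Pompeiu formula, applied to $g_\nu$ times the meromorphic extension of the Poisson kernel, yields
\[
\|g_\nu(z)-\cP_zg_\nu\|\lesssim\alpha\iint_{\Im\zeta>0}\frac{y\,h(\zeta)}{|\zeta-z|\,|\zeta-\bar z|}\,dA(\zeta)\lesssim\alpha .
\]
Here we used the first bound of \eqref{carleson} for $|\zeta-z|<y/2$, and the second bound elsewhere. For $z\in Q_{I_{\nu+1}}$, part 1 of Lemma~\ref{lem:pack} gives $\cP_z\phi_\nu\lesssim|I_{\nu+1}|/y$. With \eqref{good}, we obtain
\[
\|g_\nu(z)\|\lesssim(\cP_z\phi_\nu)^{1/2}+\alpha\lesssim(|I_{\nu+1}|/y)^{1/2},
\]
again with a constant that does not involve $c_2$. We take this constant as $c_2$. The argument includes the case $\nu=0$.
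\end{proof}

{\it Proof of Theorem~\ref{thm:sketch}.}
By duality, the distance of $g_\nu$ from $H^\infty$ in the supremum of the spectral norm equals
\[
\sup_\psi\Bigl|\int_0^1\tr(g_\nu\psi)\,dx\Bigr| .
\]
The supremum is over the periodic matrix functions $\psi\in H^1$ that vanish at $\iu\infty$ and satisfy $\int_0^1\|\psi\|_{\rm tr}\,dx\le1$, where $\|\cdot\|_{\rm tr}$ is the trace norm. By Stokes' theorem and Lemma~\ref{lem:dbar}, the integral is $\lesssim\alpha\iint h\,\|\psi\|_{\rm tr}\,dx\,dy$, taken over one period. Since $\log\|\psi\|_{\rm tr}$ is subharmonic, $\|\psi\|_{\rm tr}$ is dominated by the modulus of a scalar outer function of $H^1$ norm at most $1$. The scalar Carleson embedding theorem and \eqref{carleson} then bound the double integral by an absolute constant.

Hence there is $f_\nu\in H^\infty$ with $\|f_\nu-g_\nu\|\lesssim\alpha$ on the boundary. By \eqref{good}, we have there
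\[
\|f_\nu\|\lesssim\phi_\nu,\qquad\|f_\nu f_\nu^\top-TT^\top\|\lesssim\alpha\phi_\nu .
\]
Let $\nu$ be the number of steps made when level $j$ is completed. Then all averages of $\phi_\nu$ at level $j$ are at most $10$, and so $\cP_z\phi_\nu\lesssim1$ for $y\ge2^{-j}$. At such points $\|f_\nu(z)\|\lesssim1$ and $\|f_\nu f_\nu^\top-TT^\top\|\lesssim\alpha$. As $j\to\infty$, a subsequence of the $f_\nu$ converges locally uniformly, and its limit is the required function. \endproof

\section{Analytic cut-off functions of low rank}\label{sec:cut}
Let $\Pi$ be a continuous Hermitian $m\times m$ matrix function on the unit circle with $0\preceq\Pi\preceq I$ and $\rk\Pi\le\kappa$, where $\kappa\ge1$. We look for an analytic substitute for $\Pi$.

\subsection{A cut-off function of bounded Frobenius norm}
The Herglotz integral of $\Pi$ need not be bounded. We control it by a scalar weight, which we construct with Rubio de Francia's iteration \cite{RdF}.

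\begin{lemma}\label{lem:cut}
For $0<\delta\le1$ there is $Z\in H^\infty(\C^{m\times m})$ such that, a.e.\ on the circle,
\[
\|Z\|\le1+\delta,\qquad\Re Z\succeq\Pi-\delta I,\qquad\|Z\|_F\lesssim\sqrt\kappa\,\delta^{-3}.
\]
\end{lemma}

\begin{proof}
Let $\theta$ be a small absolute multiple of $\delta$, and let $q=\pi/\theta$. For a real or Hermitian function $g$, let $\cC g$ be its Herglotz integral, so that $\Re\cC g=g$ on the circle. By the theorem of M.~Riesz, $\cC$ has norm at most $c_3q$ on $L^q$. This remains true for matrix functions with the Frobenius norm.

For a scalar $0\le g\in L^q$, the function $\sigma=(\cC g^{q/2})^{2/q}$ satisfies
\[
|\arg\sigma|\le\theta\text{ in the disc},\qquad|\sigma|\ge g\text{ on the circle},\qquad\|\sigma\|_q\le2\|g\|_q .
\]
Put $\sigma_0=1$, and let $\sigma_{j+1}$ be obtained in this way from
\[
g=\|\cC(\Pi\Re\sigma_j)\|_F\,/\,(4c_3q\sqrt\kappa).
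\]
Then $\|\sigma_{j+1}\|_q\le\frac12\|\sigma_j\|_q$. Hence $\sigma=\sum_j\sigma_j$ lies in $H^q$, and $\Re\sigma\ge1$, $|\arg\sigma|\le\theta$ and $\sum_j|\sigma_j|\le2|\sigma|$. It follows that
\[
E=\sigma^{-1}\,\cC(\Pi\Re\sigma)
\]
lies in $H^q$ and has boundary values with $\|E\|_F\lesssim\sqrt\kappa/\theta$. So $E\in H^\infty$. With $\psi=\arg\sigma$, we have $\Re(e^{\iu\psi}E)\succeq0$ in the disc and $\Re(e^{\iu\psi}E)=\Pi\cos\psi$ on the circle.

Consequently $V=(I+\theta^{-2}E)^{-1}$ is analytic with $\|V\|\le1/\cos\theta$. We put $Z=I-V=\theta^{-2}EV$, which satisfies the Frobenius bound. At a boundary point, let $|u|=1$ and $v=Vu$. Then
\[
|v|^2+\theta^{-2}\,v^*\Pi v=\frac{\Re(e^{\iu\psi}v^*u)}{\cos\psi}=\Re v^*u+O(\theta).
\]
In particular $|\Pi^{1/2}v|\lesssim\theta$ and $\Re v^*u\ge|v|^2-O(\theta)$. Since $Zu=u-v$, we obtain
\begin{align*}
|Zu|^2&=1-2\Re v^*u+|v|^2\le1+O(\theta),\\
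\Re u^*Zu&=|Zu|^2+\Re v^*u-|v|^2\ge|\Pi^{1/2}(u-v)|^2-O(\theta)\ge u^*\Pi u-O(\theta).
\end{align*}
This gives the other two bounds.
\end{proof}

\subsection{Reducing the rank}
\begin{theorem}\label{thm:cut}
Assume also that $\Pi(\bar z)=\overline{\Pi(z)}$, and let $0<\delta\le1$. Then there are real matrix polynomials $a$ and $b$, of sizes $m\times r$ and $r\times m$ with $r\lesssim\kappa\delta^{-16}$, such that $Y=ab$ satisfies
\[
\|Y\|\le1+\delta,\qquad\Re Y\succeq\Pi-\delta I\qquad\text{on the circle}.
\]
\end{theorem}

\begin{proof}
It suffices to prove the inequalities with $9\delta$ in place of $\delta$. Take $Z$ from Lemma~\ref{lem:cut}. In the disc, $\Re(Z+2\delta I)\succeq\delta I$. Hence
\[
Z_1=Z(Z+2\delta I)^{-1}=I-2\delta(Z+2\delta I)^{-1}
\]
is analytic, with $\|Z_1\|\le3$, $\|Z_1\|_F\lesssim\sqrt\kappa\,\delta^{-4}$ and $ZZ_1=Z-2\delta Z_1$. We apply Theorem~\ref{thm:sketch} to
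\[
T=\frac14\begin{pmatrix}Z\\Z_1^\top\end{pmatrix},\qquad k\lesssim\kappa\delta^{-8},\qquad\alpha=\delta/16 .
\]
The upper right block of $TT^\top$ is $ZZ_1/16$. So we obtain $a,b\in H^\infty$ with inner dimension $r\lesssim\kappa\delta^{-16}$ and $\|ab-Z\|_\infty\le7\delta$.

Since $\Pi$ is continuous, its Poisson integrals converge uniformly. We may therefore replace $a$ and $b$ by Taylor polynomials of $a(\rho z)$ and $b(\rho z)$, with $\rho<1$ near $1$, at the cost of a further $\delta$.

Finally, write $a=a_1+\iu a_2$ and $b=b_1+\iu b_2$ with real polynomials. The inequalities are convex, and they also hold for $\overline{Y(\bar z)}$. So they hold for the average $a_1b_1-a_2b_2$, which has inner dimension $2r$.
\end{proof}

\section{Rank bounds for general systems}\label{sec:main}
\subsection{From transfer functions to system matrices}
The correction obtained from Theorem~\ref{thm:cut} has additional states. We remove them by a Schur complement, much as in the reduction to full-order controllers \cite{GA}. The rank does not increase.

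\begin{lemma}\label{lem:elim}
Let $X$ be stable. Suppose that $H-G=ab$, where $G$ is strictly passive, $a$ and $b$ are stable real rational functions, and $b$ has $r$ rows. Then there is a real $\Delta X$ of rank at most $r$ such that $X+\Delta X$ is strictly passive.
\end{lemma}

\begin{proof}
Let $v$ be the output of $b$ for the input $u$. Since $G$ is strictly passive and $a$ is causal and bounded, there are $c,c'>0$ such that
\[
\int_0^\tau\bigl(w(u,y)+c'|v|^2\bigr)\,dt\ge c\int_0^\tau|u|^2\,dt
\]
for all $\tau>0$ and all inputs, with zero initial state. Let $x_b$ be the state of a stable realization of $b$, and let $\xi=(x,x_b)$. We add an auxiliary input $e$ to the right-hand side of the equation for $\xi$, which makes the system controllable. By stability, the supply
\[
w+c'|v|^2+c''|e|^2-c'''(|\xi|^2+|u|^2)
\]
has a nonnegative integral from zero initial state, if $c''$ is large and $c'''>0$ is small. By Willems' theorem \cite{Wi}, it admits a quadratic storage function $\xi^\top\widehat P\xi$ with $\widehat P\succeq0$. We set $e=0$ and add a small multiple of $I$ to $\widehat P$. Then $\widehat P\succ0$ and
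\[
w+c'|v|^2-2\xi^\top\widehat P\dot\xi>0\qquad\text{for }(\xi,u)\ne0 .
\]
Define $P\succ0$ by $x^\top Px=\min_{x_b}\xi^\top\widehat P\xi$. The minimizer $x_b$ is linear in $x$, and there $\xi^\top\widehat P\dot\xi=x^\top P\dot x$. With this $x_b$, the output $v$ is a linear function of $(x,u)$. So $W(P)$ is positive definite on its kernel $\mathcal V$, which has codimension at most $r$.

Now regard $w(u,y)-2x^\top P\dot x$ as a quadratic form in the independent variables $(x,u,\dot x,y)$. It is nondegenerate with $n+m$ positive squares, and it is positive definite on the graph of $X$ over $\mathcal V$. Extend this graph to a positive definite subspace of dimension $n+m$. The form is nonpositive where $x=0$ and $u=0$, so this subspace is the graph of a real matrix $\widetilde X$. This matrix agrees with $X$ on $\mathcal V$, and its KYP matrix at $P$ is positive definite.
\end{proof}

\subsection{The main theorem}
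\begin{theorem}\label{thm:main}
Let $X$ be a real stable non-passive system of order $n$, with $\eps$ and $\kappa(\cdot)$ as in \eqref{def}. For $0<\eta\le1$ put
\[
r_\eta=\eta^{-16}\,\kappa(\eta\eps)\quad\text{(immittance)},\qquad
r_\eta=\Bigl(\frac{1+\eps}\eta\Bigr)^{32}\kappa(\eta\eps)\quad\text{(scattering)}.
\]
\begin{enumerate}
\item There is a real $\Delta X$ with $\rk\Delta X\lesssim r_\eta$ such that $X+\Delta X$ is strictly passive.
\item There is a strictly passive real rational $G$ with $\rk(G-H)\lesssim r_\eta$ and $\|G-H\|_\infty\le(1+\eta)\eps$.
\item In the scattering case assume $\eps\le1$. There is a strictly passive real rational $G$ of order at most $3n$ with $\rk(G-H)\lesssim\kappa(\eps)$ and $\|G-H\|_\infty\le203\,\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\gamma=\eta\eps$ and $t=\eps+\gamma/2$. Let $\Pi_0(\omega)$ be the spectral projection of $N(\omega)$ for the margins $\le\gamma/2$. Then
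\begin{equation}\label{N}
N\succeq\tfrac\gamma2I-t\Pi_0 .
\end{equation}
Let $\Pi=\chi(N)$, where $\chi:\R\to[0,1]$ is continuous, equal to $1$ up to $\gamma/2$, and equal to $0$ from $\gamma$ on. Then $\Pi\succeq\Pi_0$ and $\rk\Pi\le\kappa(\gamma)$. We apply Theorem~\ref{thm:cut} in the variable $z=(1-s)/(1+s)$. This gives stable real rational functions $a,b$, of inner dimension $\lesssim\kappa(\gamma)\delta^{-16}$, such that $Y=ab$ satisfies
\begin{equation}\label{Y}
\|Y\|\le1+\delta,\qquad\Re Y\succeq\Pi_0-\delta I\qquad\text{for all }\omega .
\end{equation}

(a) In the immittance case we take $\delta=\eta/4$ and $G=H+tY$. By \eqref{N} and \eqref{Y}, $\Re G\succeq(\gamma/2-t\delta)I\succ0$. Moreover $\|G-H\|_\infty\le t(1+\delta)\le(1+\eta)\eps$.

(b) In the scattering case we take $\sqrt\delta=\eta/(30(1+\eps))$ and $G=H(I+tY)^{-1}$. This function is stable, since $\Re(I+tY)\succeq(1-t\delta)I\succ0$ in the closed right half-plane.

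For a unit vector $v$ in the range of $\Pi_0$, \eqref{Y} gives $|Y^*v-v|^2\le5\delta$. So $\|\Pi_0(Y-I)\|\le\sqrt{5\delta}$, and for every unit vector $u$,
\begin{align*}
|(I+tY)u|^2&\ge1+2t(|\Pi_0u|^2-\delta)+t^2|\Pi_0Yu|^2\\
&\ge|(I+t\Pi_0)u|^2-2t\delta-5t^2\sqrt\delta\ >\ |(I+t\Pi_0)u|^2-\gamma/2 .
\end{align*}
By \eqref{N}, $0\preceq(H^*H)^{1/2}\preceq I+t\Pi_0-\frac\gamma2I$, and these matrices commute. Hence $H^*H\preceq(I+t\Pi_0)^2-\frac\gamma2I$. It follows that $\|G\|_\infty<1$. Finally $H-G=(tGa)\,b$ has norm at most $t(1+\delta)\le(1+\eta)\eps$.

This proves part 2 in both cases, and part 1 follows from Lemma~\ref{lem:elim}.

(c) For part 3 we take $\eta=1$ and $\delta=1/100$. In both cases $\Phi\succeq-3\eps I$, and $\Phi\succeq\frac\eps2I$ on the kernel of $\Pi_0$. The function $\widehat\Phi=6\eps\Phi(\Phi+6\eps I)^{-1}$ has McMillan degree at most $2n$, and
\[
\widehat\Phi\preceq\Phi,\qquad\|\widehat\Phi\|\le6\eps,\qquad\widehat\Phi\succeq\tfrac\eps3I-7\eps\Pi_0 .
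\]
Put $L=4\eps Y$ and $\lambda=100\eps$. By \eqref{Y}, $\widehat\Phi+L+L^*\succeq\frac\eps4I\succ L^*L/\lambda$. This can be written as
\begin{equation}\label{ball}
(\lambda I-L)^*(\lambda I-L)\prec\lambda^2I+\lambda\widehat\Phi=\Xi^*\Xi ,
\end{equation}
where $\Xi$ is a real rational spectral factor of order at most $n$ that is stable and has a stable inverse.

By \eqref{ball}, the system $\lambda\Xi^{-1}$ differs from the strict contraction $(\lambda I-L)\Xi^{-1}$ by $(4\eps a)(b\,\Xi^{-1})$. We apply Lemma~\ref{lem:elim} in the scattering case, together with \eqref{diff}. This gives a stable strict contraction $G_1$ of order at most $n$ with $\rk(\lambda\Xi^{-1}-G_1)\lesssim\kappa(\eps)$. Then $L_1=\lambda I-G_1\Xi$ is stable, has order at most $2n$ and rank $\lesssim\kappa(\eps)$, and satisfies \eqref{ball} in place of $L$. Therefore
\[
\Phi+L_1+L_1^*\succ0,\qquad\|L_1\|_\infty\le\lambda+\sqrt{\lambda^2+6\lambda\eps}\le203\,\eps .
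\]
In the immittance case we take $G=H+L_1$. In the scattering case $\Phi\preceq I$ gives $\Re(I+L_1)\succ\frac12I$, so that $G=H(I+L_1)^{-1}$ is stable. It is a strict contraction, because $(I+L_1)^*(I+L_1)\succeq I+L_1+L_1^*\succ H^*H$. Moreover $H-G=GL_1$.
\end{proof}

\subsection{A causal version of the Eckart--Young theorem}
The scattering case has a consequence that makes no reference to passivity.

\begin{corollary}
Let $X$ be real and stable. Let $\sigma>0$, $\Gamma\ge1$ and $0<\eta\le1$. Suppose that $\|H\|_\infty\le\Gamma\sigma$ and that, for each $\omega$, at most $\kappa$ singular values of $H(\iu\omega)$ exceed $\sigma$. Then there are a constant real matrix $V$ with $r\lesssim\kappa(\Gamma^2/\eta)^{32}$ rows and a stable filter $a$ of order at most $n$ such that
\[
\Bigl\|H(s)-a(s)\,V\begin{pmatrix}(sI-A)^{-1}B\\I\end{pmatrix}\Bigr\|_\infty\le(1+\eta)\sigma .
\]
\end{corollary}

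\begin{proof}
If $\|H\|_\infty\le(1+\eta)\sigma$, take $a=0$. Otherwise $H/((1+\eta)\sigma)$ has $1+\eps\le\Gamma$, and at each frequency all but $\kappa$ of its margins are at least $\eta/2$. Apply part 1 of Theorem~\ref{thm:main} with $\eta/(4\Gamma)$ in place of $\eta$. Then insert a rank factorization of $\Delta X$ into \eqref{diff}.
\end{proof}

Thus the output can be estimated causally from $r$ fixed linear measurements of the state and the input. The error is at most $1+\eta$ times a bound $\sigma$ for the best frequency-by-frequency approximation of rank $\kappa$, and $r$ does not depend on the order of the system.

\section{Illustrations}\label{sec:ex}
Both examples are in the immittance representation.

\subsection{The nearest system can require full rank}
For small $\eps>0$ let
\[
H=\operatorname{diag}(h_1,\dots,h_m),\qquad h_j(s)=1-\frac{(1+\eps)\,s}{s^2+s+j^2},
\]
with a minimal block diagonal realization that depends continuously on $\eps$. The function $\Re h_j(\iu\omega)$ attains its minimum $-\eps$ only at $\omega=\pm j$. For small $\eps$ there are $m$ separated violation bands, and $\kappa(0)=\kappa(\eps)=1$.

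Consider the main example of \cite{FGL}, in the limit of zero spectral margin. Only $C$ is perturbed, and the $H^2$ norm of the change in $H$ is minimized subject to passivity. This problem is strictly convex. It is invariant under a sign change of any one port together with its states. So the optimal $\Delta C$ is block diagonal, and none of its blocks vanishes. It has full rank $m$.

In contrast, for small $\eps$, Theorem~\ref{thm:local} shows that a small rank-one perturbation of $A$ removes all $m$ violations. Theorem~\ref{thm:main} gives a correction of error at most $2\eps$ whose rank is bounded independently of $m$.

\subsection{The dependence on $\eta$ is necessary}
We use the variable $z=(1-s)/(1+s)$. Choose $m$ disjoint closed subsets of the unit circle that are symmetric under conjugation and have normalized measure $3/(4m)$ each. Let $\varphi_j$ be a continuous symmetric function with values in $[-1,\frac1{2m}]$. It equals $-1$ on the $j$th set and $\frac1{2m}$ outside a neighborhood of it, and these neighborhoods are disjoint. The mean of $\varphi_j$ is at most $-\frac1{4m}$.

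Let $h_j$ be a real polynomial in $z$ with $|\Re h_j-\varphi_j|\le\frac1{10m}$ on the circle, and let $H=\operatorname{diag}(h_1,\dots,h_m)$. Then $0.9\le\eps\le1.1$. For $\eta=\frac1{3m}$ we have $\kappa(\eta\eps)=\kappa(0)=1$.

At $s=1$, the mean value property gives $\Re H(1)\prec0$, whereas $\Re G(1)\succeq0$ for every passive $G$. Hence $G-H$ has rank $m=1/(3\eta)$, and by \eqref{diff} every passivating $\Delta X$ has at least this rank. Direct sums of copies of $H$ give the lower bound $\kappa(\eta\eps)/(3\eta)$ with any value of $\kappa(\eta\eps)$.

So the linear dependence on $\kappa$ in Theorem~\ref{thm:main} is optimal, and a power of $1/\eta$ is unavoidable. We do not know the best exponent.

\end{document}
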